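\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title[Ising leaves and information projections]{Geodesics on Ising leaves and uniqueness of information projections with prescribed pair correlations}
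\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\cN$ be the manifold of H\"older equilibrium probabilities for the shift on $\{0,1\}^{\mathbb N}$, with the Riemannian metric given by the asymptotic variance. Adding exponentially decaying pair couplings to a potential, at fixed density, partitions $\cN$ into infinite-dimensional leaves. We show that on every leaf the pair correlations are local analytic coordinates, that geodesics of the leaf exist for a short time with any initial velocity, and that they are limits of finite-dimensional geodesics. No high temperature assumption is made.

We then minimize the KL-divergence to a given $\mu\in\cN$ among the invariant probabilities with a prescribed density and with all pair correlations $c_n$ prescribed. We assume that $\sum n|c_n|<\infty$ and that $(1+\epsilon)c$ is realizable at that density for some $\epsilon>0$; the correlations of every element of $\cN$ have these properties. We prove that the minimizer is unique and Bernoulli. It is obtained from $\mu$, in the sense of the almost sure Gibbs equation, by adding a field and pair couplings $K_n$ with $\sum n^{1-\delta}K_n^2<\infty$ for every $\delta>0$. Absolute summability of these couplings is left open.
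\end{abstract}

\maketitle

\section{Introduction}

The equilibrium probabilities of H\"older potentials form an analytic manifold $\cN$, on which the asymptotic variance defines a weak Riemannian metric \cite{GKLM}. Lopes and Ruggiero \cite{LR} studied two questions about this manifold. The first is whether geodesics can be built as limits of finite-dimensional ones, along a \emph{Fourier-like} family of tangent vectors. The second is how to minimize the Kullback--Leibler divergence over a convex set, and when the Pythagorean inequality holds.

Our starting point is an observation about their family. At the probability of maximal entropy on two symbols, its elements are, up to sign, the functions $2x_0-1$ and $(2x_0-1)(2x_n-1)$ (see the Appendix of \cite{LR}). They do not span the tangent space, since they are all orthogonal to $(2x_0-1)(2x_1-1)(2x_2-1)$. What they span is the field and the couplings of an Ising chain. The dual quantities are the density and the pair correlations.

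In the first part of the paper (Sections \ref{prel}--\ref{exa}) we show that the approximation scheme of \cite{LR} converges in the directions of the pair couplings, through every point of $\cN$, provided that the density is kept fixed. In the second part (Section \ref{proj}) we study the dual problem, in which all the pair correlations are prescribed. We show that these infinitely many constraints cannot produce a phase transition when the data decay fast enough and are strictly realizable.

\smallskip

We now fix the notation. Let $\sigma$ be the shift on $\{0,1\}^{\mathbb N}$, with coordinates $x_0,x_1,\dots$. An invariant probability $\nu$ is identified with the corresponding stationary law on $\{0,1\}^{\bZ}$. Its \emph{density} and \emph{pair correlations} are
$$\rho(\nu)=\int x_0\,d\nu,\qquad c_n(\nu)=\int x_0x_n\,d\nu-\rho(\nu)^2,\quad n\geq1.$$
A H\"older potential $A$ has pressure $P(A)$ and equilibrium probability $\mu_A$. The metric is $g=D^2P$, and
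$$D_{KL}(\nu\,|\,\mu_A)=P(A)-h(\nu)-\int A\,d\nu .$$
For $\alpha>0$ let $E_\alpha$ be the Banach space of real sequences $K=(K_n)_{n\geq1}$ with $\|K\|_\alpha=\sum e^{\alpha n}|K_n|<\infty$, and let $E=\bigcup_{\alpha>0}E_\alpha$. Given $\rho\in(0,1)$, $u\in\bR$ and $K\in E$, we write
$$s_i=x_i-\rho,\qquad f_{u,K}=u\,s_0+\sum_{n\geq1}K_n\,s_0s_n .$$
The function $f_{u,K}$ is H\"older.

\begin{definition}
Let $\mu_A\in\cN$ and $\rho=\rho(\mu_A)$. For each $K\in E$ there is exactly one $u=u(K)$ such that $\mu_{A+f_{u,K}}$ has density $\rho$. These probabilities form the \emph{Ising leaf} of $\mu_A$, and we use $K$ as a coordinate on it. We denote by $S_m$ the submanifold where $K_n=0$ for $n>m$, and by $\pi_m$ the corresponding truncation. A \emph{geodesic} of the leaf is a curve, of class $C^2$ in some $E_\alpha$, which is critical for the energy among curves in the leaf.
\end{definition}

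The leaves partition $\cN$, and any point of a leaf can serve as its origin. Our first result is:

\begin{theorem}\label{main1}
For every $\mu_A\in\cN$ and every sufficiently small $\alpha>0$ there is a ball $\cU\subset E_\alpha$, centered at $0$, with the following properties.
\begin{enumerate}
\item The map $\cC(K)=c(\mu_{A+f_{u(K),K}})$ is an analytic diffeomorphism from $\cU$ onto an open subset of $E_\alpha$.
\item The metric of the leaf has an analytic Levi-Civita connection on $\cU$. For each $X\in E_\alpha$ there is a unique geodesic $\gamma_X:[-T,T]\to\cU$ with $\gamma_X(0)=0$ and $\gamma_X'(0)=X$, where $T>0$ depends on $X$ only through $\|X\|_\alpha$.
\item The geodesics of $S_m$ that start at $0$ with velocity $\pi_mX$ are defined on $[-T,T]$. They converge uniformly in $E_\alpha$ to $\gamma_X$ as $m\to\infty$.
\item There is a neighborhood $\mathcal V$ of $0$ in $E_\alpha$ such that each point of $\mathcal V$ is joined to $0$ by a geodesic which is shortest among the curves in $\mathcal V$.
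\end{enumerate}
\end{theorem}

Some restriction on the velocity is unavoidable. By Remark \ref{dens}, the density is constant along any geodesic of $\cN$. Hence the existence statement of \cite[Theorem 1.1]{LR} cannot hold for all initial velocities. Our proofs do not use the results of \cite{LR}.

\smallskip

Secondly, we deal with information projections. Let $\cL(\rho,c)$ be the set of invariant probabilities with density $\rho$ and pair correlations $c=(c_n)_{n\geq1}$.

\begin{definition}\label{adm}
A pair $(\rho,c)$ with $0<\rho<1$ is \emph{admissible} if $\sum n|c_n|<\infty$ and $\cL(\rho,(1+\epsilon)c)\neq\emptyset$ for some $\epsilon>0$.
\end{definition}

The second condition only keeps the data away from the boundary of the realizable set. By Theorem \ref{main1}(1), the density and correlations of every element of $\cN$ are admissible.

Put $\ell(t)=1/(1+e^{-t})$. Let $a$ be the continuous function for which $\mu_A(x_0=1\,|\,x_j,\ j\neq0)=\ell(a(x))$.

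\begin{theorem}\label{main2}
Let $\mu_A\in\cN$ and let $(\rho,c)$ be admissible. Then:
\begin{enumerate}
\item $D_{KL}(\,\cdot\,|\,\mu_A)$ has exactly one minimizer $\mu_*$ on $\cL(\rho,c)$.
\item $\mu_*$ is equivalent to the product of its past and future marginals, and the mutual information between past and future is finite. It is weak Bernoulli, hence isomorphic to a Bernoulli shift.
\item There is a unique $(u,K)\in\bR\times\ell^2$ such that, $\mu_*$-almost surely,
\begin{equation}\label{dlr}
\mu_*(x_0=1\,|\,x_j,\ j\neq0)=\ell\Big(a(x)+u+\sum_{j\neq0}K_{|j|}\,s_j\Big),
\end{equation}
where the series converges in $L^2(\mu_*)$. For every $\delta>0$,
\begin{equation}\label{decay}
\sum_n n^{1-\delta}K_n^2<\infty,\qquad \sum_n n^{-\delta}|K_n|<\infty .
\end{equation}
\item The minimizers subject only to the constraints $\rho,c_1,\dots,c_N$ converge weakly to $\mu_*$ as $N\to\infty$, and their couplings converge termwise to $K$.
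\end{enumerate}
\end{theorem}

In \cite{LR} convexity refers to Jacobians, and an example there shows that the classical criterion for the Pythagorean inequality then fails. With convexity in the correlations we obtain:

\begin{corollary}\label{pyth}
Let $\mu_A\in\cN$. Let $\Theta$ be a nonempty convex set of sequences, closed under termwise convergence, such that $(\rho,c)$ is admissible for all $c\in\Theta$. Then $D_{KL}(\,\cdot\,|\,\mu_A)$ has a unique minimizer $\mu_*$ on $\cL_\Theta=\bigcup_{c\in\Theta}\cL(\rho,c)$. If $\Theta\subset E$ and the couplings of $\mu_*$ belong to $E$, then
$$D_{KL}(\nu\,|\,\mu_A)\geq D_{KL}(\nu\,|\,\mu_*)+D_{KL}(\mu_*\,|\,\mu_A)\qquad\text{for all }\nu\in\cL_\Theta .$$
\end{corollary}

Let us comment on earlier work. For probabilities without dynamics, uniqueness of information projections comes from strict convexity \cite{Cs}. Here $D_{KL}(\,\cdot\,|\,\mu_A)$ is affine on the invariant probabilities, so that argument is not available. With finitely many H\"older constraints and interior data, the Lagrange multiplier is a H\"older potential and uniqueness follows \cite{GKLM}; see also \cite{LO}. With infinitely many constraints the multiplier is an interaction of unknown range, and long range chains can have phase transitions. Even \eqref{decay} does not exclude them, as Dyson's model shows \cite{Dy}.

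For $A=0$, Theorem \ref{main2} concerns the inverse problem of statistical mechanics, which goes back to Henderson \cite{He}; see \cite{FKT} for recent work. Koralov \cite{Ko} solved it on $\bZ^d$, with a summable pair potential, for small density and small correlations. Uniqueness among summable potentials, and the relation with maximal entropy, are in \cite{CKLS}. Kuna, Lebowitz and Speer \cite[Section 6]{KLS} treated finite sets and asked whether the infinite volume limits are Gibbs for summable pair potentials. Zhang and Torquato \cite{ZT} conjectured that realizable pair correlations are attained by pair interactions in general. The Gaussian model for items (2) and (3) is the relation between the strong Szeg\H{o} condition and finite past--future information \cite{IR}.

Our results are one-dimensional and need no smallness. They do not settle the summability question of \cite{KLS}, since we prove \eqref{decay} only for $\delta>0$. Theorem \ref{main1}(1) does show that exponential decay of the couplings, when it holds, persists under small perturbations of $c$ in $E_\alpha$, for $\alpha$ small.

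\section{Preliminaries for the study of the Ising leaves}\label{prel}

\subsection{Basic facts from Thermodynamic Formalism}

The pressure is analytic on each space of H\"older functions. Its first derivative at $A$ is integration against $\mu_A$, and its second derivative is the asymptotic covariance. The probability $\mu_A$ is the only invariant $\nu$ with $D_{KL}(\nu\,|\,\mu_A)=0$, and this divergence is nonnegative. Entropy is affine and upper semicontinuous. See \cite{PP,GKLM}.

Write $A=\sum_{r\geq0}A_r$, where $A_r$ depends only on $x_0,\dots,x_r$ and $\|A_r\|_\infty$ decays exponentially. For $i\in\bZ$ we call $A_r\circ\sigma^i$ a \emph{term} of $A$, with \emph{base} $[i,i+r]$. Put
$$b=\sum_r(r+1)\|A_r\|_\infty .$$
This bounds the sum of the norms of the terms whose base contains a given site. For an interval $\Lambda\subset\bZ$, let $A_\Lambda$ be the sum of the terms with base in $\Lambda$.

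For $K\in E$, the probability $\mu_{A+f_{u,K}}$ is the only Gibbs probability of the interaction formed by the terms of $A$, the $us_i$, and the $K_{j-i}s_is_j$ with $i<j$. It is determined by its one-site conditional probabilities $\ell(\theta_i)$, where
$$\theta_i=a\circ\sigma^i+u+\sum_{j\neq i}K_{|j-i|}s_j,\qquad |a|\leq 2b .$$
Uniqueness of the Gibbs probability persists if some of the terms are deleted \cite[Theorems 1.33 and 8.39]{Ge}.

For finite $I,I'\subset\bZ$ we write $K_{II'}$ for the matrix $(K_{|i-j|})_{i\in I,j\in I'}$, with $K_0=0$. Its operator norm is $\|K_{II'}\|$ and its Hilbert--Schmidt norm is $\|K_{II'}\|_{\HS}$. The Euclidean norm of a vector is $|\cdot|$, and $\langle K,c\rangle=\sum_nK_nc_n$.

\subsection{Conditional independence}

The next lemma is used in both parts of the paper. It combines the bond representation of \cite{ES} with the Gaussian (Hubbard--Stratonovich) decoupling, used in a similar way in \cite{BB}.

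\begin{lemma}\label{indep}
Let $\mu=\mu_{A+f_{u,K}}$ with $K\in E$, and let $I\subset\bZ$ be finite. Assume that $\int|\theta_0|\,d\mu\leq R$ and $\|K_{II}\|\leq R$. There is $\kappa>0$, depending only on $b$ and $R$, such that:
\begin{enumerate}
\item for every finitely supported real sequence $(w_i)_{i\in\bZ}$,
$$\int\Big|\sum_iw_is_i\Big|\,d\mu\geq\kappa\Big(\sum_{i\in I}w_i^2\Big)^{1/2};$$
\item $\Var_\mu\big(\sum_{i\in I}w_is_i\big)\geq\kappa\sum_{i\in I}w_i^2$, and, with all indices in $I$,
$$\Var_\mu\Big(\sum_iw_is_i+\sum_{i<j}w_{ij}s_is_j\Big)\geq\kappa\sum_{i<j}w_{ij}^2 .$$
\end{enumerate}
\end{lemma}

\begin{proof}
Sample $x$ from $\mu$. Given $x$, treat independently each term $\Phi$ of $A$ whose base meets $I$. Declare it closed with probability $e^{-\Phi(x)-\|\Phi\|_\infty}$, and open otherwise. A site of $I$ is \emph{free} if it lies in the base of no open term.

Let $M=K_{II}+(R+1)\mathrm{Id}$, which is positive definite. Put $\xi=Mx_I+M^{1/2}\zeta$, where $\zeta$ is an independent standard Gaussian vector. Let $\cG$ be generated by $\xi$, the states of the terms, and the spins at all sites other than the free ones.

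In the joint weight, a closed term contributes a constant and an open term contributes a $\cG$-measurable factor. Given the spins outside $I$, the field and the couplings contribute $\exp(\frac12x_I^TK_{II}x_I+y\cdot x_I)$, for some vector $y$. The density of $\xi$ contributes $\exp(\xi\cdot x_I-\frac12x_I^TMx_I)$, up to a function of $\xi$. Since $x_i^2=x_i$, the product is the exponential of a linear function of $x_I$. So the spins in $I$ are independent given $\cG$, and a free spin equals $1$ with conditional probability $\ell(t_i)$, where
$$t_i=y_i+\xi_i-\tfrac{R+1}2=\theta_i-a\circ\sigma^i+(R+1)(x_i-\tfrac12)+(M^{1/2}\zeta)_i .$$

We have $\bE|t_i|\leq R'$, with $R'$ depending only on $b$ and $R$. For $i,j\in I$, the event $|t_i|,|t_j|\leq4R'$ has probability at least $1/2$. Given $x$ and $\zeta$, both sites are free with probability at least $e^{-4b}$. Therefore the conditional variances $v_i=\Var(x_i\,|\,\cG)$ satisfy
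$$\bE[v_iv_j]\geq\kappa:=\tfrac12e^{-4b}\,\ell(4R')^2\ell(-4R')^2 .$$
As $v_i\leq1/4$, also $\bE v_i\geq4\kappa$.

Item (2) follows by expanding in the variables $x_i-\bE[x_i\,|\,\cG]$ and their pairwise products, which are conditionally orthogonal.

For item (1), let $x'$ be a conditionally independent copy of $x$ given $\cG$, and put $\chi_i=|x_i-x_i'|$. Given $\cG$ and the $\chi_i$, the nonzero differences $x_i-x_i'$ are independent symmetric signs. Let $w_I$ be the restriction of $w$ to $I$, which we may assume nonzero. Khintchine's inequality gives
$$2\,\bE\Big|\sum_iw_is_i\Big|\geq\frac1{\sqrt3}\,\bE\Big(\sum_{i\in I}w_i^2\chi_i\Big)^{1/2}\geq\frac1{\sqrt3\,|w_I|}\sum_{i\in I}w_i^2\,\bE\chi_i .$$
Since $\bE\chi_i=2\bE v_i\geq8\kappa$, this proves (1).
\end{proof}

\section{The existence of geodesics on the Ising leaves}\label{geo}

\subsection{The correlations as a coordinate system}

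We need to know that the correlations inherit the decay rate of a small perturbation, with no loss in the exponent.

\begin{proposition}\label{ana}
For every H\"older $A$ there is $\beta_0>0$ with the following property. For $0<\alpha\leq\beta_0$, the density and the pair correlations of $\mu_{A+f_{u,K}}$ define an analytic map from a neighborhood of $0$ in $\bR\times E_\alpha$ into $\bR\times E_\alpha$.
\end{proposition}

The proof is in the Appendix. Apply Lemma \ref{indep}(2) to $\mu_A$, with $K=0$ and $I=[1,n]$. Dividing by $n$ and letting $n\to\infty$, we get, for finitely supported $X$ and all $w\in\bR$,
\begin{equation}\label{coer}
g_A(s_0,s_0)\geq\kappa,\qquad g_A(f_{w,X},f_{w,X})\geq\kappa|X|^2 .
\end{equation}
The derivative of the density with respect to $u$ is $g_A(s_0,s_0)$. By the implicit function theorem, $u(K)$ and $\cC(K)$ are analytic near $0\in E_\alpha$.

Put $\Psi(K)=P(A+f_{u(K),K})$. On the leaf $\partial_uP=\int s_0=0$, so $D\Psi(K)X=\langle X,\cC(K)\rangle$. For the same reason the metric of the leaf is the Hessian of $\Psi$:
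\begin{equation}\label{hess}
g_K(X,Y)=D^2\Psi(K)(X,Y)=\langle X,G(K)Y\rangle,\qquad G(K)=D\cC(K).
\end{equation}
Let $G_m(K)$ be the restriction of $\pi_mG(K)$ to the range of $\pi_m$.

\begin{lemma}\label{inv}
For every small $\alpha>0$ there is a ball $\cU\subset E_\alpha$, centered at $0$, on which $G(K)$ and all the $G_m(K)$ are invertible. Their inverses are uniformly bounded for the norm $\|\cdot\|_\alpha$.
\end{lemma}

\begin{proof}
Let $G=G(0)$. It is bounded on $E_{\beta_0}$, so $|G_{ij}|\leq Ce^{-\beta_0(i-j)}$. It is symmetric, so $|G_{ij}|\leq Ce^{-\beta_0|i-j|}$. Hence it is bounded on $\ell^2$, where $G\geq\kappa$ by \eqref{coer}.

We now use the conjugation argument of Combes and Thomas \cite{CT}. The matrix $(e^{\eta(i-j)}G_{ij})$ differs from $G$, in operator norm on $\ell^2$, by at most $C\sum_{k\in\bZ}e^{-\beta_0|k|}|e^{\eta k}-1|$. This is at most $\kappa/2$ for $|\eta|\leq\eta_0$, if $\eta_0>0$ is small. The same estimates hold for each $G_m(0)$. Taking $\eta=\pm\eta_0$ we obtain
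$$|(G_m(0)^{-1})_{ij}|\leq\frac2\kappa\,e^{-\eta_0|i-j|}.$$
By coercivity, $G_m(0)^{-1}\pi_m\to G^{-1}$ strongly on $\ell^2$, so $G^{-1}$ obeys the same bound. All these inverses are therefore uniformly bounded on $E_\alpha$ when $\alpha<\eta_0$. Since $G(K)$ is continuous in the operator norm of $E_\alpha$, a Neumann series finishes the proof.
\end{proof}

\subsection{The geodesic equation and its finite-dimensional approximations}

\begin{proof}[Proof of Theorem \ref{main1}]
Item (1) follows from Lemma \ref{inv} and the inverse function theorem. We shrink $\cU$ so that this holds and the first three derivatives of $\cC$ are bounded on $\cU$.

By \eqref{hess}, the Koszul formula for the Christoffel map reads
$$g_K(\Gamma_K(X,Y),Z)=\tfrac12D^3\Psi(K)(X,Y,Z)=\tfrac12\langle Z,D^2\cC(K)(X,Y)\rangle .$$
Its unique solution is
$$\Gamma_K(X,Y)=\tfrac12\,G(K)^{-1}D^2\cC(K)(X,Y).$$
This is an analytic family of bounded bilinear maps on $E_\alpha$. The Euler--Lagrange equation of the energy is $K''=-\Gamma_K(K',K')$. So (2) is the existence and uniqueness theorem for differential equations in a Banach space.

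The geodesics of $S_m$ solve the same equation with
$$\Gamma^m_K(X,Y)=\tfrac12\,G_m(K)^{-1}\pi_mD^2\cC(K)(X,Y).$$
By Lemma \ref{inv}, the maps $(K,X)\mapsto\Gamma^m_K(X,X)$ are bounded and Lipschitz, uniformly in $m$, for $K\in\cU$ and bounded $X$. This gives a common interval of existence. Writing $Z=\Gamma_K(X,X)$, we have
$$\Gamma_K^m(X,X)-\pi_mZ=G_m(K)^{-1}\pi_mG(K)(Z-\pi_mZ)\longrightarrow0 .$$
Thus $\Gamma^m\to\Gamma$ pointwise. By the uniform Lipschitz bound, the convergence is uniform on the compact set $\{(\gamma_X(t),\gamma_X'(t)):|t|\leq T\}$. Gronwall's inequality gives (3).

Finally, $\exp(X)=\gamma_X(1)$ is defined and analytic for small $X$, and its derivative at $0$ is the identity. It maps a small ball diffeomorphically onto a neighborhood $\mathcal V$ of $0$. The proof of the Gauss lemma uses only that the connection is metric and torsion free. It shows that the speed of a curve $t\mapsto\exp(X(t))$ is at least $|\frac d{dt}g_0(X(t),X(t))^{1/2}|$ wherever $X(t)\neq0$. Radial geodesics give equality, and (4) follows.
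\end{proof}

\section{On the leaf of maximal entropy and the role of the density}\label{exa}

\begin{example}
Let $A=0$. By symmetry $u(K)=0$, so the leaf consists of the Ising chains in zero field. Put $\omega_i=2x_i-1$ and write tangent vectors as $\sum X_n\omega_0\omega_n$. Let $\hat X(t)=2\sum X_n\cos nt$, and let $[\,\cdot\,]$ denote the mean over the circle.

At the probability of maximal entropy, a product of three bonds $\omega_i\omega_j$ has nonzero mean only if the bonds form a triangle. Hence
$$g(X,Y)=\tfrac12[\hat X\hat Y],\qquad D^3\Psi(X,Y,Z)=[\hat X\hat Y\hat Z],\qquad \widehat{\Gamma(X,Y)}=\hat X\hat Y-[\hat X\hat Y].$$
For a Hessian metric, the sectional curvature of an orthonormal pair $X,Y$ is $g(\Gamma(X,Y),\Gamma(X,Y))-g(\Gamma(X,X),\Gamma(Y,Y))$; see \cite{Sh}. Here this equals $\frac12([\hat X^2][\hat Y^2]-[\hat X\hat Y]^2)=2$. So all sectional curvatures of the leaf at this point are equal to $2$.
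\end{example}

\begin{remark}\label{dens}
Let $A_t$ be a $C^2$ curve of H\"older potentials representing a geodesic of $\cN$. Since $g=D^2P$, for every H\"older $\varphi$ we have $2g(A_t'',\varphi)+D^3P(A_t',A_t',\varphi)=0$. Equivalently,
$$g(A_t'',\varphi)+\frac{d^2}{dt^2}\int\varphi\,d\mu_{A_t}=0 .$$
Take $\rho=\rho(\mu_{A_0})$ and $\varphi=s_0s_n$. For any potential $B$ we have $\int\varphi\,d\mu_B=c_n(\mu_B)+(\rho(\mu_B)-\rho)^2$. The spectral gap of the Ruelle operator persists on a complex neighborhood of $A_0$. So $B\mapsto c_n(\mu_B)$ tends to zero there uniformly as $n\to\infty$, and so do its first two derivatives at $A_0$. The equation at $t=0$ then gives $2\big(\frac d{dt}\rho(\mu_{A_t})\big)^2=0$.

The same argument applies at every $t$, so the density is constant. It also applies to geodesics of the family $A+f_{u,K}$ with $u$ free. This is why the density is fixed in the definition of the leaves.
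\end{remark}

\section{KL-divergence and projections with infinitely many constraints}\label{proj}

Throughout this section $A$ is H\"older, $(\rho,c)$ is admissible and $s_i=x_i-\rho$. Constants $C$ and $\kappa$ depend only on these data. We write $D(\cdot\|\cdot)$ for the ordinary relative entropy and $H$ for the Shannon entropy. Minimizing $D_{KL}(\nu\,|\,\mu_A)$ means maximizing the bounded, affine and upper semicontinuous function
$$\cF(\nu)=h(\nu)+\int A\,d\nu .$$

Fix $\nu^\epsilon\in\cL(\rho,(1+\epsilon)c)$. Its covariance matrix is positive semidefinite, and $c$ is summable. It follows that, for every $\nu\in\cL(\rho,c)$ and every finitely supported $w$,
\begin{equation}\label{riesz}
\frac{\epsilon\rho(1-\rho)}{1+\epsilon}\,|w|^2\leq\int\Big(\sum_iw_is_i\Big)^2d\nu\leq C|w|^2 .
\end{equation}

\subsection{Finitely many constraints}

\begin{lemma}\label{fin}
For each $N$ there are $u^N$ and $K^N$, with $K^N_n=0$ for $n>N$, such that $\mu_N=\mu_{A+f_{u^N,K^N}}$ has density $\rho$ and correlations $c_n$ for $n\leq N$. It is the only maximizer of $\cF$ under these constraints. Moreover,
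$$\sup_n|K^N_n|\leq C,\qquad \int|\theta_0^N|\,d\mu_N\leq C,$$
where $\theta^N_0$ is the local field of $\mu_N$.
\end{lemma}

\begin{proof}
Let $K$ be supported in $[1,N]$ and put $p=P(A+f_{u,K})$. For every invariant $\nu$ of density $\rho$,
\begin{equation}\label{var}
p\geq\cF(\nu)+\langle K,c(\nu)\rangle .
\end{equation}
Taking $\nu=\nu^\epsilon$ gives $(1+\epsilon)\langle K,c\rangle\leq p+C$. Hence
\begin{equation}\label{proper}
p-\langle K,c\rangle\geq\frac{\epsilon p-C}{1+\epsilon}.
\end{equation}

Let $\rho_0=\min(\rho,1-\rho)$ and fix $n$. Partition $\bZ$ periodically into pairs $\{i,i+n\}$. Give the pairs independent laws with marginals of mean $\rho$ and covariance $\pm\rho_0^2$, and average over a period. The resulting probability has $c_n=\pm\rho_0^2/2$ and no other correlations. So \eqref{var} gives $|K_n|\leq C(p+C)$. Testing the variational principle with the two fixed points gives $p\geq\rho_0|u|-\sum|K_n|-C$.

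Thus $(u,K)\mapsto p-\langle K,c\rangle$ tends to infinity at infinity, and it has a minimum point $(u^N,K^N)$. Its derivative vanishes there, which gives the constraints. By the variational principle, $\mu_N$ is the only maximizer, and its pressure is
$$p_N=\cF(\mu_N)+\langle K^N,c\rangle .$$
Now \eqref{proper} gives $p_N\leq C$, and so $|K_n^N|\leq C$.

Finally,
$$\int(\ell(\theta_0^N)-\rho)\,\theta_0^N\,d\mu_N=\int s_0\,\theta_0^N\,d\mu_N=\int s_0\,a\,d\mu_N+2\langle K^N,c\rangle\leq C .$$
Since $(\ell(t)-\rho)t\geq\frac12\rho_0|t|-C$ for all $t$, the last bound follows.
\end{proof}

Choose a subsequence along which $\mu_N\to\mu_*$ weakly and $K^N\to K$ termwise. Then $K$ is bounded and $\mu_*\in\cL(\rho,c)$. We have $\cF(\mu_N)\geq\cF(\nu)$ for all $\nu\in\cL(\rho,c)$. By upper semicontinuity, $\mu_*$ is a maximizer of $\cF$ on $\cL(\rho,c)$ and $\cF(\mu_N)\to\cF(\mu_*)$. By dominated convergence,
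$$p_N\to p_*:=\cF(\mu_*)+\langle K,c\rangle .$$

We next compare the maximizers with a finite volume model. A law $\nu$ on $\{0,1\}^\Lambda$, where $\Lambda$ is a finite interval, is \emph{centered} if $\int s_i\,d\nu=0$ for all $i\in\Lambda$. For such a law put
$$F(\nu)=H(\nu)+\int\Big(A_\Lambda+\sum_{i<j}K_{j-i}s_is_j\Big)d\nu .$$
The zero vector is an interior value for the means of the $s_i$. So the centered law that maximizes $F$ has the form
$$\lambda_\Lambda\ \propto\ \exp\Big(A_\Lambda+\sum_{i<j}K_{j-i}s_is_j+\sum_iu_{\Lambda,i}\,s_i\Big),$$
and $D(\nu\|\lambda_\Lambda)=F(\lambda_\Lambda)-F(\nu)$ for every centered $\nu$.

\begin{lemma}\label{splice}
Split $\Lambda$ into $q$ intervals. On each of them take the marginal of some maximizer of $\cF$ on $\cL(\rho,c)$, and let $\nu$ be the product of these laws. Then $D(\nu\|\lambda_\Lambda)\leq Cq$.
\end{lemma}

\begin{proof}
Place independent copies of $\lambda_\Lambda$ on consecutive blocks and average over a period. This gives an invariant probability of density $\rho$. Spins in different blocks are uncorrelated, because $\lambda_\Lambda$ is centered. Apply \eqref{var} with $(u^N,K^N)$ and let $N\to\infty$ along the subsequence. We obtain
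$$F(\lambda_\Lambda)\leq|\Lambda|\,p_*+b .$$

On the other hand, the marginal of a maximizer on an interval of length $n$ has entropy at least $n$ times the entropy rate. So its value of $F$ is at least
$$np_*-b-\sum_kk|K_kc_k|\geq np_*-C .$$
When we take the product, the couplings between different intervals have mean zero, and the terms of $A$ cost at most $b$ per cut. Thus $F(\nu)\geq|\Lambda|p_*-Cq$.
\end{proof}

\subsection{The past and the future}

We write $x^-=(x_i)_{i\leq0}$ and $x^+=(x_i)_{i>0}$, and $\mu^\pm$ for the corresponding marginals of a probability $\mu$.

\begin{lemma}\label{cross}
Let $\nu=\nu^-\otimes\nu^+$ be a centered law. Let $\lambda$ be a probability whose density with respect to $\nu$, on the support of $\nu$, is $e^Y$, where
$$Y=W+W'+\phi(x^-)+\psi(x^+).$$
Assume that $W=\sum_{i\leq0<j}w_{ij}s_is_j$ is a finite sum, that $|W'|\leq b$, and that $\phi,\psi$ are bounded. Then $\int|W|\,d\nu\leq4D(\nu\|\lambda)+8+4b$.
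\end{lemma}

\begin{proof}
We have $\int e^Yd\nu\leq1$ and $\int Yd\nu=-D(\nu\|\lambda)$, so $\int|Y|\,d\nu\leq D(\nu\|\lambda)+2$. The operator $Y\mapsto Y-\bE[Y|x^-]-\bE[Y|x^+]+\bE Y$ has norm at most $4$ on $L^1(\nu)$. It fixes $W$ and annihilates $\phi$ and $\psi$.
\end{proof}

\begin{proposition}\label{bern}
Let $W_N=\sum_{i\leq0<j}K^N_{j-i}s_is_j$. Then
\begin{equation}\label{WN}
\int|W_N|\,d(\mu_N^-\otimes\mu_N^+)\leq C .
\end{equation}
Moreover, $\mu_*$ satisfies item (2) of Theorem \ref{main2}.
\end{proposition}

\begin{proof}
Let $W'$ be the sum of the terms of $A$ whose base contains both $0$ and $1$. After normalization, $e^{-W_N-W'}\mu_N$ is a Gibbs probability for the interaction with the crossing terms deleted. By uniqueness it is a product of a law on the past and a law on the future. Hence the density of $\mu_N$ with respect to $\mu_N^-\otimes\mu_N^+$ has the form $e^Y$ of Lemma \ref{cross}, with $W=W_N$.

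The functions $\phi$ and $\psi$ have the same means under both probabilities. Therefore
\begin{align*}
D(\mu_N\|\mu_N^-\otimes\mu_N^+)+D(\mu_N^-\otimes\mu_N^+\|\mu_N)
&=\int Yd\mu_N-\int Yd(\mu_N^-\otimes\mu_N^+)\\
&\leq2b+\sum_nnK^N_nc_n\leq C .
\end{align*}
Lemma \ref{cross} now gives \eqref{WN}. By lower semicontinuity, both relative entropies are also finite for $\mu_*$. So $\mu_*$ is equivalent to $\mu_*^-\otimes\mu_*^+$, and the mutual information is finite.

For a stationary process with finite alphabet, the two tail $\sigma$-algebras agree modulo null sets \cite{RS}. A tail event is thus equal, modulo $\mu_*$, to an event $B^-$ of the past and to an event $B^+$ of the future. The set $B^-\setminus B^+$ is null for $\mu_*$, hence for the product. So $\mu_*(B^-)(1-\mu_*(B^-))=0$, and both tails are trivial.

Let $r=d\mu_*/d(\mu_*^-\otimes\mu_*^+)$. Under the product probability, the conditional expectation of $r$ given $(x_i)_{|i|>n}$ tends to $1$ in $L^1$. Indeed, for a function $r_1(x^-)r_2(x^+)$ the conditional expectation tends to the mean, by the reverse martingale theorem, and such functions span a dense subspace. This convergence is the weak Bernoulli property. It implies isomorphism with a Bernoulli shift by the theorem of Friedman and Ornstein \cite{FO}.
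\end{proof}

\subsection{Uniqueness of the projection}

The argument is a variant of the bounded relative entropy method for one-dimensional Gibbs states \cite{BLP}. If there were two maximizers, an interface between them could be placed at many distinguishable positions, each at bounded cost.

\begin{proof}[Proof of Theorem \ref{main2}(1)]
Suppose that $\nu\neq\mu_*$ is another maximizer. Since $\mu_*$ is ergodic, $\nu=t\mu_*+(1-t)\nu'$, where $t<1$ and $\nu'$ is invariant and singular with respect to $\mu_*$. The constraints are linear and $\cF$ is affine, so $\nu'$ is also a maximizer on $\cL(\rho,c)$. Choose $B_n\subset\{0,1\}^n$ with $\mu_*(B_n)\to1$ and $\nu'(B_n)\to0$.

Fix $q$ and split $\Lambda=[1,qn]$ into $q$ blocks of length $n$. For $0\leq j\leq q$, let $\nu_j$ be the product of the marginal of $\mu_*$ on the first $jn$ sites and the marginal of $\nu'$ on the other sites. Each $\nu_j$ has at most two factors. So Lemma \ref{splice} gives $D(\nu_j\|\lambda_\Lambda)\leq C$, with $C$ independent of $q$ and $n$.

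Let $Z_j$ be the event that the first $j$ blocks lie in $B_n$ and the others do not. These $q+1$ events are disjoint, and $\nu_j(Z_j)\to1$ as $n\to\infty$. For some $j$ we have $\lambda_\Lambda(Z_j)\leq1/(q+1)$, and then
$$C\geq D(\nu_j\|\lambda_\Lambda)\geq\nu_j(Z_j)\log(q+1)-\log2 .$$
Letting $n\to\infty$ and then $q\to\infty$ gives a contradiction.
\end{proof}

\subsection{The decay of the couplings}

So far we only know that $K$ is bounded. Put $\Sigma_L=1+\sum_{k\leq L}|K_k|$. We first obtain a rough bound on $\Sigma_L$, and then improve it by using many scales at once.

\begin{lemma}\label{rough}
$\Sigma_L\leq CL^{8/9}$.
\end{lemma}

\begin{proof}
Let $L=n^3$ and split $\Lambda=(-L,L]$ into $2n^2$ blocks of length $n$. Let $\nu$ be the product of the marginals of $\mu_*$ on these blocks, and put
$$W=\sum_{-L<i\leq0<j\leq L}K_{j-i}s_is_j .$$
Expectations below refer to $\nu$. Lemmas \ref{splice} and \ref{cross} give $\bE|W|\leq Cn^2=CL^{2/3}$. The bounds \eqref{riesz} hold for $\nu$, because they hold on each block. In particular $\bE W^2\geq\kappa\sum_{k\leq L}kK_k^2$.

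The blocks are independent and centered, and on one block $|\sum w_is_i|^4\leq n^3\sum w_i^4$. Hence
\begin{equation}\label{four}
\bE\Big(\sum_iw_is_i\Big)^4\leq C|w|^4+L\sum_iw_i^4 .
\end{equation}
Write $W=\sum_{i\leq0}w_is_i$, with $w_i=\sum_{0<j\leq L}K_{j-i}s_j$. Since $K$ is bounded, \eqref{four} gives $\bE w_i^4\leq CL^2$. Applying \eqref{four} again, conditionally on $x^+$, gives $\bE W^4\leq CL^4$. By H\"older's inequality,
$$\sum_{k\leq L}kK_k^2\leq C(\bE|W|)^{2/3}(\bE W^4)^{1/3}\leq CL^{16/9}.$$
By monotonicity this bound holds for all $L$. The Cauchy--Schwarz inequality gives $\sum_{L/2<k\leq L}|K_k|\leq CL^{8/9}$, and we sum over dyadic scales.
\end{proof}

We say that $(I,I')$ is a \emph{light pair} if $I\subset(-\infty,0]$ and $I'\subset[1,\infty)$ are finite, $\|K_{II}\|<2$ and $\|K_{I'I'}\|<2$.

\begin{lemma}\label{light}
There is $C_1$ such that $\|K_{II'}\|_{\HS}^2\leq C_1$ for every light pair.
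\end{lemma}

\begin{proof}
For large $N$ in the subsequence, $\|K^N_{II}\|$ and $\|K^N_{I'I'}\|$ are less than $2$. By Lemma \ref{fin}, Lemma \ref{indep} applies to $\mu_N$ on both sets, with $\kappa$ independent of $N$, $I$ and $I'$.

Write $W_N=\sum_{i\leq0}w_is_i$, with $w_i=\sum_{j>0}K^N_{j-i}s_j$. Under $\mu_N^-\otimes\mu_N^+$, apply Lemma \ref{indep}(1) to the past, then Jensen's inequality, then Lemma \ref{indep}(1) to the future:
$$\bE|W_N|\geq\kappa\,\bE\Big(\sum_{i\in I}w_i^2\Big)^{1/2}\geq\kappa\Big(\sum_{i\in I}(\bE|w_i|)^2\Big)^{1/2}\geq\kappa^2\|K^N_{II'}\|_{\HS}.$$
Now use \eqref{WN} and let $N\to\infty$.
\end{proof}

\begin{proposition}\label{dec}
The sequence $K$ satisfies \eqref{decay} for every $\delta>0$.
\end{proposition}

\begin{proof}
An interval with at most $L$ points can be split into $r=\lceil2\Sigma_L\rceil$ classes $V$, possibly empty, with $\|K_{VV}\|\leq1$. To see this, color it with $r$ colors so as to minimize the sum of $|K_{j-i}|$ over the pairs of equal color. By minimality, the weight joining a site to its own class is at most $2\Sigma_L/r\leq1$.

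Split $(-L,0]$ and $(0,L]$ in this way and apply Lemma \ref{light} to all pairs of classes. We get
\begin{equation}\label{one}
\sum_{k\leq L}kK_k^2\leq C\Sigma_L^2 .
\end{equation}

\medskip
\noindent\textbf{Claim:} $L\sum_{4L<k\leq8L}K_k^2=o(\Sigma_{8L}^2)$ as $L\to\infty$.
\medskip

Suppose instead that the left side is at least $\eta\Sigma_{8L}^2$ for some $\eta>0$ and infinitely many $L$. Let $(I,I')$ be any light pair. Take such an $L$ with $I\cup I'\subset[-L/2,L/2]$. Split each of
$$U=(-2L,-L],\qquad U'=(2L,7L]$$
as above, into $r=\lceil2\Sigma_{8L}\rceil\leq3\Sigma_{8L}$ classes.

Every lag in $(4L,8L]$ occurs $L$ times between $U$ and $U'$. So $\|K_{UU'}\|_{\HS}^2\geq\eta r^2/9$. Each of the $r^2$ pairs of classes $(V,V')$ is light, and contributes at most $C_1$. Therefore a proportion at least $\eta/(18C_1)$ of these pairs satisfy
\begin{equation}\label{gain}
\|K_{VV'}\|_{\HS}^2\geq\eta/18 .
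\end{equation}

The lags between $I$ and $U$, and between $I'$ and $U'$, lie in $[L/2,8L]$. By \eqref{one}, the average of $\|K_{IV}\|_{\HS}^2+\|K_{I'V'}\|_{\HS}^2$ over the pairs of classes is at most
$$\frac{|I|+|I'|}{r}\sum_{L/2\leq k\leq8L}K_k^2\leq C(|I|+|I'|)\frac{\Sigma_{8L}}L .$$
This tends to zero by Lemma \ref{rough}. So, for large $L$, some pair satisfying \eqref{gain} has $\|K_{IV}\|$ and $\|K_{I'V'}\|$ as small as we wish.

The operator norm of $K$ on $I\cup V$ is at most $\max(\|K_{II}\|,1)+\|K_{IV}\|$, and similarly on $I'\cup V'$. Hence $(I\cup V,I'\cup V')$ is again a light pair. Its squared Hilbert--Schmidt norm exceeds that of $(I,I')$ by at least $\eta/18$. Repeating this step contradicts Lemma \ref{light}, and the Claim is proved.

\medskip

By the Claim and the Cauchy--Schwarz inequality, $\Sigma_{8L}-\Sigma_{4L}=o(\Sigma_{8L})$. Thus $\Sigma_{2^{j+1}}/\Sigma_{2^j}\to1$, and $\Sigma_L=O(L^\delta)$ for every $\delta>0$. By \eqref{one}, the same is true of $\sum_{k\leq L}kK_k^2$. Summing over dyadic scales gives \eqref{decay}.
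\end{proof}

\subsection{The Gibbs equation}

\begin{proof}[End of the proof of Theorem \ref{main2}]
By Proposition \ref{dec}, $K\in\ell^2$. By \eqref{riesz}, the series in $\bar\theta=a+\sum_{j\neq0}K_{|j|}s_j$ converges in $L^2(\mu_*)$. Let $Q=\mu_*(x_0=1\,|\,x_j,\ j\neq0)$. Expectations below refer to $\mu_*$.

Fix $q$. For large $d$ put $\Lambda=(0,(q+1)d)$ and $I=\{d,2d,\dots,qd\}$. By Lemma \ref{splice}, the marginal of $\mu_*$ on $\Lambda$ has relative entropy at most $C$ with respect to $\lambda_\Lambda$. By the chain rule, the same bound holds on average for the conditional laws of $x_I$ given $x_{\Lambda\setminus I}$.

As $d\to\infty$, the interactions that involve two or more points of $I$ have total norm $o(1)$, because $K_n\to0$. So the conditional law under $\lambda_\Lambda$ is, up to a uniform factor $e^{o(1)}$, a product law with probabilities $\ell(u_{\Lambda,i}+\tilde\theta_i)$. Here $\tilde\theta_i$ collects the contributions of the terms of $A$ and of the couplings that lie in $\Lambda$ and meet $I$ only at $i$.

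Relative entropy with respect to a product law is at least the sum of the relative entropies of the marginals. By Pinsker's inequality,
$$\sum_{i\in I}\bE\Big(\mu_*(x_i=1\,|\,x_{\Lambda\setminus I})-\ell(u_{\Lambda,i}+\tilde\theta_i)\Big)^2\leq C+o(1).$$

Translate $i$ to the origin. The conditioning then contains all the sites with $0<|j|<d$. So the conditional probability tends to $Q$ in $L^2$, and $\tilde\theta_i$ tends to $\bar\theta$ in $L^2$ by \eqref{riesz}. Since $\ell$ is Lipschitz,
$$q\,\inf_{u\in\bR}\bE\big(Q-\ell(u+\bar\theta)\big)^2\leq C .$$
As $q$ is arbitrary, the infimum is zero. When $u\to-\infty$ or $u\to+\infty$, the expression tends to $\bE Q^2$ or $\bE(1-Q)^2$. Both are positive, because $\bE Q=\rho$. So the infimum is attained, which proves \eqref{dlr}.

If $(u',K')\in\bR\times\ell^2$ also satisfies \eqref{dlr}, then $u-u'+\sum_{j\neq0}(K-K')_{|j|}s_j=0$ in $L^2(\mu_*)$. Taking the mean gives $u=u'$, and then \eqref{riesz} gives $K=K'$. This completes (3).

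The whole argument applies to any convergent subsequence of $(\mu_N,K^N)$. The limit is always the same, by (1) and (3). This proves (4).
\end{proof}

\subsection{Convex sets and the Pythagorean inequality}

\begin{proof}[Proof of Corollary \ref{pyth}]
The set $\cL_\Theta$ is compact and convex, so the minimizers form a nonempty convex set. Each of them is the minimizer on its own $\cL(\rho,c)$, and so it is ergodic by Theorem \ref{main2}. A convex set of ergodic probabilities has only one element.

Now assume that $\Theta\subset E$ and that the couplings $K$ of $\mu_*$ belong to $E$. By \eqref{dlr}, $\mu_*=\mu_{A+f_{u,K}}$. For every invariant $\nu$ of density $\rho$, the definition of $D_{KL}$ gives
\begin{equation}\label{three}
D_{KL}(\nu\,|\,\mu_A)=D_{KL}(\nu\,|\,\mu_*)+D_{KL}(\mu_*\,|\,\mu_A)+\langle K,c(\nu)-c(\mu_*)\rangle .
\end{equation}
Let $\nu\in\cL_\Theta$. Theorem \ref{main1}(1), applied at $\mu_*$, gives an analytic curve $\mu_t$ in the leaf, for $|t|$ small, with $\mu_0=\mu_*$ and
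$$c(\mu_t)=(1-t)\,c(\mu_*)+t\,c(\nu).$$
For small $t\geq0$ we have $\mu_t\in\cL_\Theta$. Also $D_{KL}(\mu_t\,|\,\mu_*)=O(t^2)$, since this function is smooth, nonnegative and zero at $t=0$. Apply \eqref{three} to $\mu_t$ and use the minimality of $\mu_*$. It follows that $\langle K,c(\nu)-c(\mu_*)\rangle\geq0$, and \eqref{three} gives the inequality.
\end{proof}

\section{Appendix - On the analytic dependence of the correlations}

Here we prove Proposition \ref{ana} by a cluster expansion around $\mu=\mu_A$. We may assume that $A$ is normalized. Up to a constant and a coboundary, $f_{u,K}$ equals $u'x_0+\sum K_nx_0x_n$, where $u'=u-2\rho\sum K_n$. So we may use $(u',K)$ as parameters.

\medskip
\noindent\textbf{Moments.} Let $\mathscr L$ be the Ruelle operator of $A$. On a suitable H\"older space, $\mathscr L^d=\Pi+R_d$, where $\Pi\varphi=\int\varphi\,d\mu$ and $\|R_d\|\leq Ce^{-\beta d}$ for some $\beta>0$ \cite{PP}. For $S=\{i_1<\dots<i_k\}$, put $x_S=\prod_{i\in S}x_i$ and $d_j=i_{j+1}-i_j$. Then
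$$\int x_S\,d\mu=\int x_0\,\mathscr L^{d_{k-1}}\big(x_0\cdots\mathscr L^{d_2}(x_0\,\mathscr L^{d_1}x_0)\big)\,d\mu .$$
Replace each $\mathscr L^d$ by $\Pi+R_d$ and expand. For some $C_0\geq1$ we obtain
\begin{equation}\label{runs}
\int x_S\,d\mu=\sum\prod_Bt(B),\qquad|t(B)|\leq C_0^{|B|}e^{-\beta\diam B}.
\end{equation}
The sum is over the partitions of $S$ into \emph{runs} $B$ of consecutive elements of $S$, and $t(B)$ depends only on $B$.

\medskip
\noindent\textbf{Polymers.} A \emph{bond} is a set $e\subset\bZ$ with one or two elements. Given complex numbers $z_e$ and a finite interval $\Lambda$, put
$$Z_\Lambda=\int\prod_{e\subset\Lambda}(1+z_ex_e)\,d\mu .$$
Expand the product and use \eqref{runs}. Each summand is indexed by a set of bonds and a partition of their union into runs. Join consecutive elements of the same run by a \emph{link}.

A \emph{polymer} $\gamma$ is such an object which is connected through its bonds and links. Its support is the union of the intervals spanned by its runs. Its weight is $w(\gamma)=\prod z_e\prod t(B)$. Decomposition into connected components is a bijection between the summands and the families of polymers in $\Lambda$ with pairwise disjoint supports. So $Z_\Lambda$ is the partition function of a hard-core polymer model.

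Let $\beta_0=\beta/4$ and $0<\alpha\leq\beta_0$. We claim that there is $\tau>0$ such that
\begin{equation}\label{small}
\sup_i\sum_{e\ni i}|z_e|\,e^{\alpha\diam e}\leq\tau
\end{equation}
implies, for every site $y$,
\begin{equation}\label{kp}
\sum_{\gamma:\ y\in\supp\gamma}|w(\gamma)|\,e^{\beta_0|\supp\gamma|+\alpha\diam\gamma}\leq\beta_0 .
\end{equation}

Let $\gamma$ have vertex set $S$, and let $\Delta$ be the total length of its links. Then $|\supp\gamma|\leq|S|+\Delta$ and $\diam\gamma\leq\Delta+\sum\diam e$. If $y\in\supp\gamma$, some $v\in S$ has $|v-y|\leq\Delta$. The number of links is at most $|S|$, which is at most twice the number of bonds. Hence, for any $0<\eta\leq1$, the summand in \eqref{kp} is at most
$$e^{-\beta_0|v-y|}\prod_{\text{links }\{i,j\}}\eta\,e^{-\beta_0|i-j|}\ \prod_{\text{bonds }e}\Big(\frac{C_0e^{\beta_0}}\eta\Big)^2|z_e|\,e^{\alpha\diam e}.$$

Regard the factors of the two products as weights on the edges of a multigraph on $\bZ$, with one-point bonds as loops. By choosing first $\eta$ and then $\tau$, we make the total weight at each vertex at most $\tau'$, where $\tau'\leq1/4$ is as small as we wish.

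Let $T_k$ be the supremum over $v$ of the total weight of the connected edge sets through $v$ with at most $k$ edges, including the empty one. Remove the edges at $v$, and assign each remaining component to one of the removed edges that touches it. This gives $T_{k+1}\leq e^{\tau'T_k}$. Since $T_0=1$, induction gives $T_k\leq e^{2\tau'}<2$. A polymer is determined by its bonds and links. So the left side of \eqref{kp} is at most $(e^{2\tau'}-1)\sum_ve^{-\beta_0|v-y|}$, which proves the claim.

\medskip
\noindent\textbf{The expansion.} We use the Koteck\'y--Preiss criterion \cite{KP}, in the form of \cite[Theorem 5.4]{FV}. Suppose that $\sum_{\gamma:\,y\in\supp\gamma}|w(\gamma)|e^{\beta_0|\supp\gamma|}\leq\beta_0$ for all $y$. Then the logarithm of the partition function is given by its Mayer series. Moreover, the absolute values of the terms whose cluster covers a given site have sum at most $\beta_0$.

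By \eqref{kp}, this bound also applies to the weights $|w(\gamma)|e^{\alpha\diam\gamma}$. The diameter of a cluster is at most the sum of the diameters of its polymers. Grouping the terms by monomials in the variables $z_e$, we obtain
\begin{equation}\label{series}
\log Z_\Lambda=\sum_{\mathbf n\subset\Lambda}a_{\mathbf n}z^{\mathbf n},\qquad\sum_{\mathbf n\ni0}|a_{\mathbf n}z^{\mathbf n}|\,e^{\alpha\diam\mathbf n}\leq\beta_0 .
\end{equation}
Here $\mathbf n$ is a finite multiset of bonds, and the inclusions and the diameter refer to the union of these bonds. The coefficients $a_{\mathbf n}$ do not depend on $\Lambda$.

Take $z_{\{i\}}=e^{u'}-1$ and $z_{\{i,j\}}=e^{K_{|i-j|}}-1$, with $(u',K)$ complex and small. There is a positive family $\bar z$ satisfying \eqref{small}, with $\bar z_{\{i\}}=\tau/2$ and $|z_e|\leq\bar z_e/2$ for all $e$.

Put $\partial_i=(1+z_{\{i\}})\,\partial/\partial z_{\{i\}}$. The mean of $x_0$ and the covariance of $x_0$ and $x_n$, for the probability proportional to $\prod_{e\subset\Lambda}(1+z_ex_e)\,\mu$, are $\partial_0\log Z_\Lambda$ and $\partial_0\partial_n\log Z_\Lambda$. Only monomials containing both $\{0\}$ and $\{n\}$ contribute to the latter, and their diameter is at least $n$. Writing $|\mathbf n|$ for the degree and applying \eqref{series} to $\bar z$, we get
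$$\sum_{n\geq1}e^{\alpha n}|\partial_0\partial_n\log Z_\Lambda|\leq C\sum_{\mathbf n\ni0}|\mathbf n|^2\,2^{-|\mathbf n|}\,|a_{\mathbf n}|\,\bar z^{\mathbf n}e^{\alpha\diam\mathbf n}\leq C ,$$
uniformly in $\Lambda$ and in the parameters. The mean is bounded in the same way.

By dominated convergence, these derivatives converge as $\Lambda\uparrow\bZ$. The limit is a bounded map into the complexification of $\bR\times E_\alpha$ with holomorphic coordinates, so it is holomorphic. For real parameters, every limit point of the finite volume probabilities is a Gibbs probability of the perturbed interaction, hence equals $\mu_{A+f_{u,K}}$. This proves Proposition \ref{ana}. \qed

\end{document}
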